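\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{ntn}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Geps}{\mathcal{G}_{\varepsilon}}
\newcommand{\reps}{r_{\varepsilon}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A covering approach to scenario reduction\\ in biobjective recoverable robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biobjective recoverable robustness weighs the worst-case quality of a repaired solution against the worst-case cost of the repair. Carrizosa, Goerigk and Sch\"obel proved that, for jointly quasiconvex data, a polytope of scenarios has the same recoverable-robust solutions as its set of vertices. Their proof interpolates recovery strategies and then transfers Pareto efficiency between two problems.

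We give a shorter proof. A decision, together with a bound on each objective, covers a certain set of scenarios. This set is a projection of a convex set, so covering the vertices and covering the polytope are the same constraint.

The approach also applies to linear programs with column-wise uncertainty, where the interpolated strategy can be infeasible. Finally, we give a direct proof of the same authors' reduction to $n+1$ scenarios.
\end{abstract}

\noindent\textbf{Keywords} recoverable robustness; biobjective optimization; scenario reduction

\section{Introduction}

In many planning problems a decision is made before the data are known, and can be repaired afterwards at some cost. \emph{Recoverable robustness} models this situation, see \cite{LLMS09} and the survey \cite{GS16}. Carrizosa, Goerigk and Sch\"obel \cite{CGS16} proposed a biobjective version in which both the objective value after the repair and the cost of the repair are minimized in the worst case.

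Their model has a vector of variables for every scenario, which makes it important to know which scenarios can be discarded. The main answer is \cite[Theorem~5]{CGS16}: under joint quasiconvexity, a polytope may be replaced by its vertices. We call this the \emph{reduction theorem}. It turns an infinite-dimensional problem into a finite one, and all formulations for polytopal uncertainty in Section~5 of that paper rest on it.

\smallskip

\textit{Our contributions.}
We prove the reduction theorem by reading the model as a covering problem in the space of scenarios. The complete proof consists of Lemma~\ref{lem-cover}, which unfolds the definitions, and the few lines after Theorem~\ref{thm-main}. No result from the literature is used, and the generating set of scenarios may be infinite. The ingredients, an epigraph formulation and the convexity of projections, are classical. What we add is a way of combining them that leaves nothing to construct or to estimate. Two supplements, which the main proof does not need, treat uncertain constraint matrices and the second reduction result \cite[Theorem~2]{CGS16}.

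\smallskip

\textit{Overview.}
Section~\ref{sec-concepts} recalls the model and related work. The reduction theorem is proved in Section~\ref{sec-cover}, and the supplements in Section~\ref{sec-further}. Section~\ref{sec-conclusion} collects the results.

\section{Robustness concepts}
\label{sec-concepts}

\subsection{Uncertain problems and recoverable robustness}

We use the setting of \cite{CGS16}. Given are a set $\X\subseteq\R^n$ of decisions, a set $\cU\subseteq\R^M$ of scenarios, and functions $f,F_1,\ldots,F_m:\R^n\times\cU\to\R$. With $F=(F_1,\ldots,F_m)$, scenario $\xi$ poses the problem
\[
\mathrm{P}(\xi)\qquad \min\{f(x,\xi): F(x,\xi)\le 0,\ x\in\X\}.
\]
Changing a decision $x$ into $w$ costs $d(x,w)\ge0$. In \cite{CGS16}, $d$ is a metric, $\X$ and $\cU$ are closed, and $f$ and $F$ are continuous in $x$. We need none of these assumptions.

For a nonempty set $\cV\subseteq\cU$, the biobjective model chooses a decision $x$ and a recovery strategy $y$:
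\begin{align*}
\Rec(\cV)\qquad \text{minimize }\ & v(x,y):=\Big(\sup_{\xi\in\cV}f(y(\xi),\xi),\ \sup_{\xi\in\cV}d(x,y(\xi))\Big)\\
\text{s.t. }\ & F(y(\xi),\xi)\le0\quad\text{for all }\xi\in\cV\\
& x\in\X,\ y:\cV\to\X .
\end{align*}
Both objectives take values in $\Rb:=\R\cup\{+\infty\}$. A vector $z$ \emph{dominates} $z'$ if $z\le z'$ componentwise and $z\ne z'$. A feasible solution is \emph{Pareto efficient} if its objective vector is not dominated by that of any feasible solution. The objective vectors of these solutions form the \emph{Pareto front}.

\begin{ntn}
The \emph{recoverable-robust solutions} of $\Rec(\cV)$ are the first components $x$ of its Pareto efficient solutions $(x,y)$.
\end{ntn}

A function is \emph{quasiconvex} if all its sublevel sets are convex. For a function of two arguments, \emph{jointly} quasiconvex means quasiconvex as a function of the pair.

\subsection{Reduction results for other concepts}

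Reductions to vertices are known for several robustness concepts, see \cite[Section~3.1]{GS16}. Examples are adjustable robust linear programs with fixed recourse \cite{BTGGN04}, special cases of recovery-to-optimality \cite{GS14}, and minmax regret \cite{BHS26}. Closest to the reduction theorem is the work of Takeda, Taguchi and T\"ut\"unc\"u \cite{TTT08}, who reduce nonlinear adjustable problems whose second-stage value function is quasiconvex. The set of parameters admitting a feasible second-stage decision, and conditions under which only vertices have to be tested, appear already in the flexibility analysis of chemical processes \cite{HG83,SG85}. The set $S(x,z)$ below is of this kind, with both objectives treated as constraints.

\section{A covering approach to the reduction theorem}
\label{sec-cover}

\subsection{Covering-based interpretation of $\Rec(\cV)$}

We fix a decision and a bound on each objective, and ask which scenarios can be handled.

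\begin{ntn}
For $x\in\X$ and $z=(\varepsilon,\delta)\in\Rb^2$ let
\[
K(x,z):=\{(w,\xi)\in\X\times\cU:\ F(w,\xi)\le0,\ f(w,\xi)\le\varepsilon,\ d(x,w)\le\delta\}.
\]
The set $S(x,z)$ of \emph{covered scenarios} is the image of $K(x,z)$ under the projection $(w,\xi)\mapsto\xi$.
\end{ntn}

Covering all of $\cV$ with bounds as small as possible is the biobjective problem
\[
\Cov(\cV)\qquad \text{minimize } z\quad\text{s.t. }\ \cV\subseteq S(x,z),\ \ x\in\X,\ z\in\Rb^2 .
\]
It is the epigraph form of $\Rec(\cV)$, whatever the data are.

\begin{lemma}
\label{lem-cover}
The Pareto efficient solutions of $\Cov(\cV)$ are exactly the pairs $(x,v(x,y))$ with $(x,y)$ Pareto efficient for $\Rec(\cV)$.
\end{lemma}

\begin{proof}
The points $y(\xi)$ can be chosen independently of each other, so $\cV\subseteq S(x,z)$ says precisely that $z\ge v(x,y)$ for some $y$ with $(x,y)$ feasible for $\Rec(\cV)$. Thus $\Cov(\cV)$ admits the pairs $(x,v(x,y))$, and in addition those obtained by increasing the vector $v(x,y)$. An increased vector is dominated by the original one, and so is everything that it dominates. Hence the additional pairs are not efficient, and they do not affect the efficiency of any other pair.
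\end{proof}

\subsection{Jointly quasiconvex problems}

We can now prove the reduction theorem. The statement in \cite{CGS16} is the case of a finite set $\cU'$.

\begin{theorem}
\label{thm-main}
Let $\cU=\conv(\cU')$ for a nonempty set $\cU'\subseteq\R^M$. Suppose that $\X$ is convex, that $f,F_1,\ldots,F_m$ are jointly quasiconvex, and that $d(x,\cdot)$ is quasiconvex for every $x\in\X$. Then the recoverable-robust solutions of $\Rec(\cU)$ and $\Rec(\cU')$ coincide, and so do their Pareto fronts.
\end{theorem}

\begin{proof}
Each set $K(x,z)$ is convex, being the intersection of $\X\times\cU$ with sublevel sets of quasiconvex functions. Its projection $S(x,z)$ is therefore convex, and so it contains $\cU'$ if and only if it contains $\conv(\cU')=\cU$. Hence $\Cov(\cU')$ and $\Cov(\cU)$ are the same problem, and Lemma~\ref{lem-cover} gives the claim.
\end{proof}

For $\cU'=\{\xi^1,\ldots,\xi^N\}$, writing out $\Cov(\cU')$ gives
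\[
\min\big\{(\varepsilon,\delta):\ F(w^k,\xi^k)\le0,\ f(w^k,\xi^k)\le\varepsilon,\ d(x,w^k)\le\delta,\ x,w^k\in\X\ \ (k=1,\ldots,N)\big\}.
\]
Constraints $F(w,\xi)=G(w)-b(\xi)$ with $G$ convex and $b$ concave are jointly convex, and for them this is the program of \cite[Corollary~2]{CGS16}. It is linear if $G$ and $f(\cdot,\xi)$ are linear, $\X$ is a polyhedron and $d$ comes from a polyhedral norm, since such a norm is a maximum of finitely many linear functions. This is the linear formulation asserted in \cite[Theorem~6]{CGS16}.

\subsection{Relation to earlier proofs}

The only earlier proof of the reduction theorem that we know is the one in \cite{CGS16}. It has three steps.
\begin{enumerate}
\item Every scenario is written as $\xi=\sum_k\lambda_k\xi^k$, and a strategy $y'$ on $\cU'$ is extended by
\begin{equation}
\label{eq-interpolate}
y(\xi):=\sum_k\lambda_k\,y'(\xi^k).
\end{equation}
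\item Three estimates show that the extension is feasible and preserves each of the two suprema.
\item A transfer lemma \cite[Lemma~7]{CGS16} carries Pareto efficiency from one problem to the other. It uses one argument by contradiction for each direction, and both involve restriction and extension of strategies.
\end{enumerate}
These steps arise because the two problems have different variables. In $\Cov(\cV)$, neither the variables nor the objective nor the sets $S(x,z)$ depend on $\cV$. The first two steps thus shrink to the fact underlying them, namely that a projection of a convex set is convex. The third is replaced by Lemma~\ref{lem-cover}, which concerns a single uncertainty set.

One could also follow \cite{TTT08} and, for fixed $x$ and $\delta$, show that the value function
\[
\xi\mapsto\inf\{f(w,\xi): w\in\X,\ F(w,\xi)\le0,\ d(x,w)\le\delta\}
\]
is quasiconvex. This gives equal worst-case values on $\cU$ and $\cU'$. One must then still show that these values are attained for both sets or for neither, and return from the scalarizations to Pareto efficiency. Our proof forms no infimum and no scalarization, so neither task arises.

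\section{Further reduction approaches}
\label{sec-further}

\subsection{Problems with column-wise uncertainty}

For linear programs with an uncertain matrix, the reduction to vertices fails in general \cite[Example~5]{CGS16}. Lemma~\ref{lem-cover} lets us recover it when the variables are nonnegative and the columns vary independently, as in Soyster's model \cite{Soy73}.

Let $f(w,\xi)=c^tw$ and $F(w,\xi)=Aw-b$. We write a scenario as $\xi=(b,a^1,\ldots,a^n)$, where $a^j\in\R^{1+m}$ consists of $c_j$ and the $j$th column of $A$. Then $\xi\in\cU$ is covered if and only if some $w\in\X$ with $d(x,w)\le\delta$ satisfies
\begin{equation}
\label{eq-columns}
\sum_{j=1}^n w_j\,a^j\le(\varepsilon,b),
\end{equation}
where the first row is void if $\varepsilon=+\infty$. We call such a point $w$ a \emph{witness} for $\xi$. The reweighting of columns in the next proof is familiar from generalized linear programming \cite[Chapter~22]{Dan63}. For a related result on the solvability of interval linear programs, see \cite{Roh81}.

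\begin{theorem}
\label{thm-columns}
In this linear setting let $\cU'=\cU'_0\times\cdots\times\cU'_n\ne\emptyset$, with one factor for each of $b,a^1,\ldots,a^n$, and let $\cU=\conv(\cU')$. Suppose that $\X\subseteq\R^n_+$ is convex and that $d(x,\cdot)$ is quasiconvex for every $x\in\X$. Then the conclusion of Theorem~\ref{thm-main} holds.
\end{theorem}

\begin{proof}
Fix $S=S(x,z)$, and let $\xi,\xi'\in S$ differ in only one factor. We show that $S$ contains the segment between them. Take witnesses $w,w'$ and put $\bar w:=\lambda w+(1-\lambda)w'$ for $\lambda\in[0,1]$. Then $\bar w\in\X$ and $d(x,\bar w)\le\delta$.
\begin{itemize}
\item Let the scenarios differ in $b$. Adding their systems \eqref{eq-columns} with weights $\lambda$ and $1-\lambda$ shows that $\bar w$ is a witness for $\lambda\xi+(1-\lambda)\xi'$.
\item Let them differ in column $j$, with values $a$ and $a'$. If $w_j=0$ or $w'_j=0$, the corresponding witness serves the whole segment. Otherwise $\mu:=\lambda w_j/\bar w_j$ satisfies
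\[
\lambda w_j\,a+(1-\lambda)w'_j\,a'=\bar w_j\big(\mu a+(1-\mu)a'\big),
\]
so the same addition shows that $\bar w$ is a witness for $\mu\xi+(1-\mu)\xi'$. As $\lambda$ runs through $[0,1]$, so does $\mu$.
\end{itemize}
Thus $S$ is convex in each factor when the others are fixed. If $\cU'\subseteq S$, we may therefore replace the factors of $\cU'$ by their convex hulls one at a time, and obtain $\cU=\prod_j\conv(\cU'_j)\subseteq S$. Again $\Cov(\cU')$ and $\Cov(\cU)$ are the same problem, and Lemma~\ref{lem-cover} applies.
\end{proof}

The strategy \eqref{eq-interpolate} does not yield this result, as the next example shows.

\begin{example}
Let $\X=\R_+$, $f=0$ and $d(x,w)=|x-w|$, with the constraint $tw=1$ for an uncertain $t\in[1,2]$. Theorem~\ref{thm-columns} applies with $\cU'_0=\{(1,-1)\}$ and $\cU'_1=\{(0,1,-1),(0,2,-2)\}$. The two vertices force $w=1$ and $w=1/2$. At $t=3/2$, interpolation gives $w=3/4$, while the only feasible point is $w=2/3$.
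\end{example}

\subsection{Problems with a finite uncertainty set}

Projecting onto the decisions instead of the scenarios gives the second reduction result of \cite{CGS16}. Fix $\varepsilon\in\R$ and define, with $\inf\emptyset=+\infty$,
\begin{gather*}
\Geps(\xi):=\{w\in\X: F(w,\xi)\le0,\ f(w,\xi)\le\varepsilon\},\\
\reps(x,\cV):=\sup_{\xi\in\cV}\ \inf_{w\in\Geps(\xi)}d(x,w),\qquad
\reps^*(\cV):=\inf_{x\in\X}\reps(x,\cV).
\end{gather*}
Theorem~2 of \cite{CGS16} states that some set of between $2$ and $n+1$ scenarios determines $\reps^*(\cU)$. It assumes that $\X=\R^n$, that $d$ is convex and that the optimum is attained. Its proof uses a lemma on worst-case scenarios, subdifferential calculus and Carath\'eodory's theorem.

Statements of this type are classical for minimax problems \cite{Lev69,Dre82}, as is their connection with Helly's theorem. The middle paragraph of the following proof is Radon's argument for that theorem \cite{Rad21}, included to keep the proof self-contained.

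\begin{theorem}
\label{thm-helly}
Let $n+1\le|\cU|<\infty$. Suppose that $\X$ is convex, that $f(\cdot,\xi)$ and all $F_i(\cdot,\xi)$ are quasiconvex for every $\xi\in\cU$, and that $d$ is jointly quasiconvex. Then some set $\overline{\cU}\subseteq\cU$ of $n+1$ scenarios has $\reps^*(\overline{\cU})=\reps^*(\cU)$. Moreover, every minimizer $x^*\in\X$ of $\reps(\cdot,\cU)$ satisfies
\[
\reps^*(\overline{\cU})=\reps(x^*,\overline{\cU})=\reps(x^*,\cU)=\reps^*(\cU).
\]
\end{theorem}

\begin{proof}
Put $\rho:=\reps^*(\cU)$. Let $C(\xi)$ be the projection of the convex set $\{(x,w)\in\X\times\Geps(\xi): d(x,w)<\rho\}$ onto $x$. For nonempty $\cV\subseteq\cU$, we have $\reps^*(\cV)\ge\rho$ if and only if the convex sets $C(\xi)$, $\xi\in\cV$, have no common point. This holds for $\cV=\cU$. Choose a smallest nonempty $\cV$ for which it holds.

Suppose that $|\cV|\ge n+2$. For each $\xi\in\cV$, minimality gives a point $x_\xi$ that lies in $C(\eta)$ for all $\eta\in\cV\setminus\{\xi\}$. The vectors $(x_\xi,1)\in\R^{n+1}$ satisfy a nontrivial relation $\sum_\xi\alpha_\xi(x_\xi,1)=0$. After scaling $\alpha$, the point
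\[
p:=\sum_{\alpha_\xi>0}\alpha_\xi x_\xi=\sum_{\alpha_\xi<0}(-\alpha_\xi)x_\xi
\]
is written as a convex combination in two ways. Each index $\eta\in\cV$ is absent from at least one of the two sums, so $p\in C(\eta)$ for all $\eta\in\cV$, a contradiction.

Hence $\cV$ lies in a set $\overline{\cU}\subseteq\cU$ of $n+1$ scenarios, and $\rho\le\reps^*(\cV)\le\reps^*(\overline{\cU})\le\rho$. For a minimizer $x^*$ we obtain $\rho=\reps^*(\overline{\cU})\le\reps(x^*,\overline{\cU})\le\reps(x^*,\cU)=\rho$.
\end{proof}

\section{Summary and conclusion}
\label{sec-conclusion}

The uncertainty set $\cV$ enters biobjective recoverable robustness only through the inclusions $\cV\subseteq S(x,z)$. The reduction theorem holds because joint quasiconvexity makes the sets $S(x,z)$ convex. Table~\ref{tab-summary} lists the reductions proved above.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{p{2.6cm}|p{2.6cm}|p{2.4cm}|p{1.5cm}|p{3.3cm}}
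uncertainty set & data $f,F$ & costs $d$ & set $\X$ & result\\
\hline\hline
$\conv(\cU')$ & jointly\newline quasiconvex & $d(x,\cdot)$\newline quasiconvex & convex & $\cU'$ suffices\newline (Theorem~\ref{thm-main})\\
\hline
$\conv(\cU')$,\newline column-wise & linear & $d(x,\cdot)$\newline quasiconvex & convex,\newline in $\R^n_+$ & $\cU'$ suffices\newline (Theorem~\ref{thm-columns})\\
\hline
finite & quasiconvex for\newline fixed $\xi$ & jointly\newline quasiconvex & convex & $n+1$ scenarios give $\reps^*$\newline (Theorem~\ref{thm-helly})\\
\hline\hline
\end{tabular}
\caption{Assumptions and conclusions of the three reductions.}
\label{tab-summary}
\end{table}

The proofs of Lemma~\ref{lem-cover} and Theorem~\ref{thm-main} do not use that there are two objectives. They apply unchanged to any finite number of worst-case objectives that are jointly quasiconvex in $(w,\xi)$ for fixed $x$. A natural next question is which dependencies between the columns can be allowed in Theorem~\ref{thm-columns}.

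\begin{thebibliography}{BTGGN04}

\bibitem[BHS26]{BHS26}
Y.~Becker, P.~Halffmann, and A.~Sch\"obel.
Exact transformation of uncertainty sets for minmax regret robust optimization.
arXiv:2612.05257, 2026.

\bibitem[BTGGN04]{BTGGN04}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski.
Adjustable robust solutions of uncertain linear programs.
\emph{Mathematical Programming}, 99:351--376, 2004.

\bibitem[CGS16]{CGS16}
E.~Carrizosa, M.~Goerigk, and A.~Sch\"obel.
A biobjective approach to robustness based on location planning.
arXiv:1604.01542, 2016.
Journal version in \emph{European Journal of Operational Research}, 261(2):421--435, 2017.
Statement numbers and comparisons refer to the arXiv version.

\bibitem[Dan63]{Dan63}
G.~B. Dantzig.
\emph{Linear Programming and Extensions}.
Princeton University Press, 1963.

\bibitem[Dre82]{Dre82}
Z.~Drezner.
On minimax optimization problems.
\emph{Mathematical Programming}, 22:227--230, 1982.

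\bibitem[GS14]{GS14}
M.~Goerigk and A.~Sch\"obel.
Recovery-to-optimality: A new two-stage approach to robustness with an application to aperiodic timetabling.
\emph{Computers \& Operations Research}, 52:1--15, 2014.

\bibitem[GS16]{GS16}
M.~Goerigk and A.~Sch\"obel.
Algorithm engineering in robust optimization.
In \emph{Algorithm Engineering}, LNCS 9220. Springer, 2016. arXiv:1505.04901.

\bibitem[HG83]{HG83}
K.~P. Halemane and I.~E. Grossmann.
Optimal process design under uncertainty.
\emph{AIChE Journal}, 29:425--433, 1983.

\bibitem[Lev69]{Lev69}
V.~L. Levin.
Application of E.~Helly's theorem to convex programming, problems of best approximation and related questions.
\emph{Mathematics of the USSR-Sbornik}, 8:235--247, 1969.

\bibitem[LLMS09]{LLMS09}
C.~Liebchen, M.~L\"ubbecke, R.~H. M\"ohring, and S.~Stiller.
The concept of recoverable robustness, linear programming recovery, and railway applications.
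In \emph{Robust and Online Large-Scale Optimization}, LNCS 5868, pages 1--27. Springer, 2009.

\bibitem[Rad21]{Rad21}
J.~Radon.
Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten.
\emph{Mathematische Annalen}, 83:113--115, 1921.

\bibitem[Roh81]{Roh81}
J.~Rohn.
Strong solvability of interval linear programming problems.
\emph{Computing}, 26:79--82, 1981.

\bibitem[SG85]{SG85}
R.~E. Swaney and I.~E. Grossmann.
An index for operational flexibility in chemical process design. Part~I: Formulation and theory.
\emph{AIChE Journal}, 31:621--630, 1985.

\bibitem[Soy73]{Soy73}
A.~L. Soyster.
Convex programming with set-inclusive constraints and applications to inexact linear programming.
\emph{Operations Research}, 21:1154--1157, 1973.

\bibitem[TTT08]{TTT08}
A.~Takeda, S.~Taguchi, and R.~H. T\"ut\"unc\"u.
Adjustable robust optimization models for a nonlinear two-period system.
\emph{Journal of Optimization Theory and Applications}, 136:275--295, 2008.

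\end{thebibliography}

\end{document}
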